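\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Sch}{\mathscr S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

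\title{Faithful Pushforwards in Latent Process Generator Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent process generator matching learns a generator for the image $\Phi(Y_t)$ of a Markov process. Its guarantee of correct samples assumes that the forward equation of this generator has only one solution, which can fail for smooth $\Phi$. We replace the assumption by a condition on the map alone. If $\Phi$ is polynomial, or real-analytic on a compact manifold, and sends smooth densities to continuous densities, then uniqueness holds for every smooth latent flow, diffusion or jump-diffusion, however degenerate its noise. Boundedness of the densities is not enough. The criterion covers flat maps with rational singularities on compact varieties, matrix factorisations, Gram matrices and rigid-body protein parametrisations. We also settle the generic question in every pair of dimensions. A generic smooth map from a compact $n$-manifold to a $d$-manifold has this uniqueness property if and only if $|n-d|\ge 2$. In the three remaining cases there is an open set of maps for which the generator can be compatible with an almost entirely wrong terminal distribution.
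\end{abstract}

\section{Introduction}

Billera, Nordlinder and Murrell \cite{BNM} train a generative model on a space $\cX$ using a Markov process $Y_t$ on a latent space $\cY$ and a map $\Phi\colon\cY\to\cX$. If $W_t$ generates $Y_t$, their loss is minimised by
\begin{equation}\label{eq:L}
L_tf(x)=\E[W_t(f\circ\Phi)(Y_t)\mid\Phi(Y_t)=x],
\end{equation}
and they prove that the laws of $\Phi(Y_t)$ solve the Kolmogorov forward equation (KFE) for $L_t$. To conclude that a sampler driven by $L_t$ reaches the data, one must know that there is no other solution. They assume this property, which they call KFE sufficiency. They show that it fails for one infinitely flat map, and leave open when it holds in practice. The assumption is hard to check because it concerns the intractable object that training is meant to find.

We show that it can be checked on $\Phi$, once for all smooth latent dynamics. For polynomial and analytic maps, it suffices that $\Phi$ sends smooth densities to continuous ones (Theorem~\ref{thm:main}). No genericity or ellipticity is needed. This matters because maps chosen by a modeller have symmetries, and their singularities need not be generic. For generic smooth maps we find the exact answer: sufficiency holds for all smooth latent dynamics precisely when the latent and observed dimensions differ by at least two, in either direction (Theorem~\ref{thm:dim}).

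The difficulty lies at the critical values of $\Phi$. These typically form a hypersurface which the sampler must cross. At signed distance $u$ from it, the noise coefficient can behave like $u_+^{1/4}$ while the diffusion matrix is singular. The usual Lipschitz, Sobolev and elliptic uniqueness theorems then do not apply. An integration by parts in the latent space shows that the \emph{normal} components of the noise are more regular than the others. We use this to prove that every point of the hypersurface is either never visited or can be left in only one way.

\section{Earlier Work}

\subsection{Generator Matching with latent processes}
Uniqueness for the KFE is a standing hypothesis in Generator Matching \cite{GM}, in its pushforward form \cite{BNM}, and in the later auxiliary-process construction of Rojas, Ye and Tao \cite{RYT}. We take the operator \eqref{eq:L} and its forward equation from \cite{BNM}.

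\subsection{Markovian projection}
The operator \eqref{eq:L} is a Markovian projection in the sense of Gy\"ongy \cite{Gy}. Brunick and Shreve \cite{BS} and Larsson and Long \cite{LaLo} construct a process with this generator and the correct marginals, without uniqueness. The closest uniqueness result is that of Bentata and Cont \cite{BC}. It applies to functions of Markov processes, but needs continuous projected coefficients and non-degenerate noise. Pammer, Robinson and Schachermayer \cite{PRS} obtain well-posedness after Gaussian smoothing, which changes the marginals. The effective dynamics of Legoll and Leli\`evre \cite{LL} uses maps without critical points. Duong, Hartmann and Ottobre \cite{DHO} ask for conditions on the full system, beyond boundedness and ellipticity, that make the projected equation well-posed.

\subsection{Forward equations with rough coefficients}
Figalli \cite{Fi}, Le Bris and Lions \cite{LBL} and Trevisan \cite{Tr} prove uniqueness for degenerate equations within classes of densities, under Sobolev assumptions on the coefficients. We use Trevisan's superposition principle and obtain uniqueness among measures. We also use the localisation and square-root techniques of Stroock and Varadhan \cite{SV}. Our counterexamples at folds exploit the freedom of boundary behaviour described by Feller \cite{Fe}.

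\subsection{Pushforwards of smooth measures}
Aizenbud and Avni \cite{AA} discovered the link between rational singularities and continuity of pushforward densities over non-Archimedean fields. Reiser \cite{Re} proved continuity over $\R$. Expanding such densities by resolution of singularities and the Mellin transform is a classical method \cite{At,Je}, which we use with parameters.

\section{Faithful Pushforwards}

\subsection{Latent models and their pushforward generators}

Let $\cX$ be a $d$-dimensional submanifold of $\R^N$, closed as a subset. Let $\cY=\cM\times\R^l$, where $\cM$ is a compact manifold and $l\ge0$, and put $n=\dim\cY$. Manifolds have no boundary, and $n,d\ge1$. We allow $\cM$ to be disconnected, so finite latent states are included. Write $dy$ for the product of a Riemannian volume and Lebesgue measure. Let $\Sch$ be the Schwartz space of $\cY$, which is $C^\infty(\cM)$ when $l=0$. A smooth function is \emph{tempered} if each of its derivatives has polynomial growth. All maps $\Phi$ below are tempered.

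\begin{definition}[Smooth latent model]
A \emph{smooth latent model} is a generator
\[
W_tg(y)=\cW_tg(y)+\int[g(y')-g(y)]\,J_t(y,dy'),\qquad
\cW_t=\tfrac12\alpha_t:\nabla^2+\beta_t\cdot\nabla,
\]
together with a weakly continuous probability path $(p_t^\cY)_{0\le t\le1}$ solving its KFE, such that:
\begin{enumerate}[label=(\roman*)]
\item $\alpha\succeq0$ and $\beta$ are smooth in $(t,y)$ and tempered on $[0,T]\times\cY$ for each $T<1$;
\item $J$ is a Borel kernel whose total mass is bounded on $[0,T]\times\cY$ for each $T<1$;
\item $p_t^\cY=\pi_t\,dy$ for $t<1$, where $\pi\in C^\infty([0,1);\Sch)$.
\end{enumerate}
\end{definition}

The rank of $\alpha$ may vary, $\pi$ may vanish, and the terminal law may be singular. Examples include smooth SDEs on compact manifolds started from smooth densities, and the usual Gaussian paths to bounded data after averaging over endpoints.

Put $p_t=\Phi_\#p_t^\cY$. On $f\in C_c^\infty(\R^N)$, the operator \eqref{eq:L} is
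\[
L_tf(x)=\cL_tf(x)+\int[f(x')-f(x)]\,\nu_t(x,dx'),\qquad
\cL_t=\tfrac12a_t:\nabla^2+b_t\cdot\nabla,
\]
where $a$, $b$ and $\nu$ are the conditional expectations of $D\Phi\,\alpha\,D\Phi^\top$, $\cW\Phi$ and $\Phi_\#J$. They are determined only $p_t\,dt$-almost everywhere. A \emph{version} is a Borel choice of them such that $a\succeq0$ and $\nu$ is a kernel on $\cX$ with mass bounded on $[0,T]\times\cX$ for each $T<1$.

\begin{definition}[Solutions and faithful maps]
A \emph{solution} for a given version is a weakly continuous probability path $(q_t)_{0\le t\le1}$ on $\cX$ such that, for all $T<1$ and $f\in C_c^\infty(\R^N)$,
\[
\int_0^T\langle q_t,|a_t|+|b_t|\rangle\,dt<\infty,\qquad
\langle q_T,f\rangle=\langle p_0,f\rangle+\int_0^T\langle q_t,L_tf\rangle\,dt.
\]
The map $\Phi$ is \emph{faithful} if every smooth latent model has a version whose only solution is $p$.
\end{definition}

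\begin{remark}
The path $p$ is always a solution, by the tower property \cite{BNM}. The integrability condition is automatic for bounded versions. Solutions with $q_t\,dt\ll p_t\,dt$ are the same for all versions, so a second solution of this kind cannot be removed by changing the version.
\end{remark}

\subsection{A criterion for analytic and polynomial maps}

\begin{theorem}[Continuity criterion]\label{thm:main}
Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cY$ is compact, and $\cY$, $\cX$ and $\Phi$ are real-analytic;
\item $\cM$ and $\cX$ are nonsingular real algebraic sets, and $\Phi$ is polynomial.
\end{enumerate}
If $\Phi_\#(\varphi\,dy)$ has a continuous density on $\cX$ for every $\varphi\in\Sch$, then $\Phi$ is faithful.

More precisely, for a smooth latent model let $\rho_t$ be the density of $p_t$, and let $G=\{(t,x):t<1,\ \rho_t(x)>0\}$. There are versions with $a$ and $b$ continuous on $G$, and for each of them $p$ is the only solution.
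\end{theorem}
\begin{proof}
See Appendices~\ref{app:unique} and~\ref{app:analytic}.
\end{proof}

\begin{corollary}[Rational singularities]
Let $\cY$ and $\cX$ be the real points of smooth irreducible affine varieties, with $\cY$ compact. If $\Phi$ is a flat morphism whose geometric fibres are reduced and have rational singularities, then $\Phi$ is faithful.
\end{corollary}
\begin{proof}
By \cite[Theorem~1.11]{Re}, such a morphism sends compactly supported continuous densities to continuous densities.
\end{proof}

\subsection{Generic maps in every dimension}

\begin{theorem}[Dimension law]\label{thm:dim}
Let $\cY$ be compact.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|n-d|\ge2$, the faithful maps contain a residual subset of $C^\infty(\cY,\cX)$. If moreover $\cX=\R^d$ and $\cY$ is embedded in a Euclidean space, then for every smooth $\Phi$ the map $\Phi+h$ is faithful for Lebesgue-almost every polynomial map $h$ of degree at most three.
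\item If $|n-d|\le1$, there is a nonempty open set of maps with the following property. For every $\varepsilon>0$, some smooth latent model without jumps has a solution $q$ with
\[
q_t\,dt\ll p_t\,dt,\qquad d_{\mathrm{TV}}(q_1,p_1)\ge1-\varepsilon.
\]
\end{enumerate}
Thus a generic smooth map is faithful if and only if $|n-d|\ge2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

\subsection{Consequences for learnt generators}

The two cases remain distinct when the generator is only approximated.

\begin{proposition}\label{prop:learn}
Let $\cX=\R^d$ and consider latent models without jumps.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assume the hypotheses of Theorem~\ref{thm:main}, take $a,b$ continuous on $G$, and fix $T<1$. Let $X^j$ be It\^o processes with $X_0^j\sim p_0$, drifts $b^j_t$, covariances $a^j_t$ and tight laws on $C([0,T];\R^d)$. Suppose that for each compact $C\subset G$,
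\[
\E\int_0^T\mathbf 1_C(t,X_t^j)\bigl(|a^j_t-a_t(X^j_t)|+|b^j_t-b_t(X^j_t)|\bigr)dt\longrightarrow0.
\]
Then the law of $X_T^j$ converges weakly to $p_T$.
\item For each map in Theorem~\ref{thm:dim}(ii) and each $\varepsilon>0$, there are a smooth latent model and bounded coefficients $(a^\delta,b^\delta)$, smooth in $x$ with bounded derivatives, that converge to $(a,b)$ in $L^2(p_t\,dt)$ as $\delta\to0$. Started from $p_0*\mathcal N(0,\delta^2\Id)$, their SDEs have terminal laws that converge weakly to a law at total variation distance at least $1-\varepsilon$ from $p_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

In (ii), the squared-error generator matching loss tends to its minimum while the samples converge to the wrong law.

\subsection{Examples}

\subsubsection{Two spheres}
Let $\cY=S^k\times\{0,1\}$ and $\Phi(y,s)=y_1+s$. Under the height function, a smooth density on $S^k$ is sent to $(1-x^2)^{k/2-1}\mathbf 1_{\{|x|<1\}}$ times a continuous function on $[-1,1]$. Hence $\Phi$ is faithful for $k\ge3$. The minimum of the second sphere lies over a regular value of the first, so for $k\le2$ Appendix~\ref{app:foldfail} shows that $\Phi$ is not faithful. When $k=2$ all the pushforward densities are bounded. Continuity in Theorem~\ref{thm:main} therefore cannot be weakened to boundedness.

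\subsubsection{Gram matrices}
Let $\Phi(U)=UU^\top$ map $\R^{k\times r}$ to the symmetric matrices, with $r\ge k$. By the polar decomposition, $\varphi\,dU$ is sent to the density
\[
c\,\det(x)^{(r-k-1)/2}\int_{OO^\top=\Id}\varphi(x^{1/2}O)\,dO
\]
on positive definite $x$, and zero elsewhere. Thus $\Phi$ is faithful when $r\ge k+2$.

\subsubsection{Matrix factorisations}
Let $\Phi(U,V)=UV^\top$, with $U\in\R^{k_1\times r}$ and $V\in\R^{k_2\times r}$. The Fourier transform of $\Phi_\#(\varphi\,dy)$ at $\xi$ has the quadratic phase $\operatorname{tr}(U^\top\xi V)$. Each singular value $s$ of $\xi$ contributes the eigenvalues $\pm s/2$, each with multiplicity $r$. Diagonalise orthogonally, and apply Fresnel's formula in the directions with $s>1$. This bounds the transform by $C_\varphi\det(\Id+\xi\xi^\top)^{-r/2}$. The bound is a multiple of a matrix $t$-density, and hence integrable, when $r>k_1+k_2-1$. Thus $\Phi$ is faithful when $r\ge k_1+k_2$.

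\section{Rigid-Body Pushforwards}

The protein model proposed in \cite{BNM} has a chain rotation $R$, a centroid $c$, and internal frames $(R_i,v_i)\in\SO(3)\times\R^3$. The network sees
\[
\Phi\bigl(R,c,(R_i,v_i)_i\bigr)=(RR_i,\;Rv_i+c)_i.
\]
The map $y\mapsto(R,c,\Phi(y))$ is polynomial, has a polynomial inverse, and preserves the product of Haar and Lebesgue measures. It therefore preserves $\Sch$, and it turns $\Phi$ into a coordinate projection. So $\Phi$ sends Schwartz densities to smooth densities, and Theorem~\ref{thm:main}(ii) applies. KFE sufficiency holds for every smooth latent model of this parametrisation, including those with noise only at the chain level. The same argument covers several chains, additional discrete states, and projections that discard a Euclidean latent variable.

\section{Discussion}

For a large class of maps, KFE sufficiency follows from a property that can be verified before any dynamics are chosen. The results require finite-dimensional latent spaces, smooth latent densities from time zero, and finite jump rates. They give no rate of convergence. The continuity criterion is sufficient but not necessary, as the case $d\ge n+2$ shows. Our counterexamples for $n=d$ and $n=d+1$ use noise that vanishes on part of the latent space. Whether generic maps in these two dimensions can fail for an elliptic latent diffusion remains open.

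\newpage
\appendix

\section{Uniqueness for the Pushforward Forward Equation}\label{app:unique}

This appendix proves a uniqueness statement from which Theorem~\ref{thm:main} and Theorem~\ref{thm:dim}(i) will follow. Constants implied by $\lesssim$ are locally uniform in space and in $t\in[0,1)$.

\subsection{Hypotheses}

For $\varphi\in C^\infty([0,1);\Sch)$, the \emph{fibre integral} $I[\varphi](t,\cdot)$ is the density of $\Phi_\#(\varphi_t\,dy)$, wherever it exists. In a chart, densities refer to the Lebesgue measure of the chart. Fibre integrals are preserved by $\partial_t$ and by multiplication by $C_c^\infty(\cX)$. For a smooth latent model put
\[
\rho=I[\pi],\qquad A=\rho a,\qquad B=\rho b.
\]
Locally, in any chart, the entries of $A$ and $B$ have the form $I[\pi h]$ with $h$ tempered. We always take continuous representatives where they exist.

\begin{definition}[Wall chart]
A chart $(u,z)\in\R\times\R^{d-1}$ of $\cX$ is a \emph{wall chart}, with \emph{wall} $\{u=0\}$, if the following holds for some $\gamma\in(0,1/5]$. Every fibre integral is smooth off the wall, and each of its $(t,z)$-derivatives $F$, of order zero or more, is continuous and satisfies
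\begin{equation}\label{eq:wall}
|\partial_u^jF|\lesssim|u|^{\gamma-j},\qquad j=1,2.
\end{equation}
\end{definition}

A chart in which all fibre integrals are smooth is a wall chart. When $d=1$, all terms involving $z$ are omitted.

\begin{definition}[Thin set]
Let $\cY$ be compact and put $\mu=\Phi_\#dy$. A subset of $\cX$ is \emph{thin} if, for each $\varepsilon>0$, it has a countable cover by balls $\Ball(x_i,r_i)$ with $r_i\le1$ and $\sum_ir_i^{-2}\mu(\Ball(x_i,2r_i))<\varepsilon$.
\end{definition}

Thin sets are $\mu$-null, and countable unions of them are thin.

\begin{assumption}\label{ass}
There is a closed set $E_0\subset\cX$, which is empty or, for compact $\cY$, thin. There is also a countable union $S\subset\cX$ of smooth images of manifolds of dimension at most $d-2$. They satisfy:
\begin{enumerate}[label=(\roman*)]
\item every fibre integral is continuous on $[0,1)\times(\cX\setminus E_0)$;
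\item $\cX\setminus(E_0\cup S)$ is covered by wall charts contained in $\cX\setminus E_0$.
\end{enumerate}
\end{assumption}

Fix a countable cover as in (ii). The set $G=\{(t,x):t<1,\ x\notin E_0,\ \rho>0\}$ is relatively open and has full $p_t\,dt$-measure.

\begin{proposition}\label{prop:unique}
Under Assumption~\ref{ass}, $p$ is the only solution for any version with $(a,b)=(A,B)/\rho$ on $G$.
\end{proposition}

By weak continuity at $t=1$, it suffices to work on $[0,T]$ for a fixed $T<1$.

\subsection{Removing the jumps}

This subsection does not use Assumption~\ref{ass}. Let $\Lambda>0$ bound the masses of $J$ and $\nu$ on $[0,T]$. Then $L_t=\cL_t+\Lambda(\Pi_t-\Id)$ for a Markov kernel $\Pi_t$. We regard each jump as the birth of a new continuous path. For a solution $q$, define the birth measure
\[
m_q(ds,dx)=\delta_0(ds)\,p_0(dx)+\Lambda e^{\Lambda s}(q_s\Pi_s)(dx)\,ds\qquad\text{on }[0,T]\times\cX.
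\]

We use the superposition principle \cite[Theorem~2.5]{Tr}. Suppose that a weakly continuous probability path on a Euclidean space solves the KFE of a diffusion operator whose Borel coefficients are integrable along the path. Then it is the path of marginals of a continuous solution of the martingale problem.

\begin{lemma}\label{lem:birth}
For each solution $q$ there is a measurable family of laws $Q_{s,x}$ on $C([s,T];\cX)$, solving the martingale problem for $\cL$ from $(s,x)$ for $m_q$-almost every $(s,x)$, such that
\begin{equation}\label{eq:birth}
e^{\Lambda t}q_t=\int_{\{s\le t\}}Q_{s,x}(X_t\in\cdot)\,m_q(ds,dx).
\end{equation}
\end{lemma}
\begin{proof}
Add a coordinate $h$ in which paths wait to be born, and set
\[
\hat q_t=e^{\Lambda t}q_t\otimes\delta_0+\int_{\{s>t\}}\delta_{(x,\,t-s)}\,m_q(ds,dx).
\]
The first term gains the source $\Lambda e^{\Lambda t}q_t\Pi_t$ at $h=0$, and the second term loses it. So $\hat q$ has constant mass and solves the KFE on $\R^{N+1}$ for $\mathbf 1_{\{h\ge0\}}\cL_t+\mathbf 1_{\{h<0\}}\partial_h$. Apply superposition and condition on the initial point. A path started at $(x,-s)$ keeps its first coordinate fixed until time $s$. It then stays on $\{h=0\}$ and follows $\cL$. It remains in $\cX$ because $\cX$ is closed. Restricting $\hat q_t$ to $\{h=0\}$ gives \eqref{eq:birth}.
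\end{proof}

Write $P_{s,x}$ for the laws obtained when $q=p$.

\begin{lemma}\label{lem:gronwall}
Suppose that the martingale problem for $\cL$ has at most one solution from $m_p$-almost every point. Then every solution equals $p$ on $[0,T]$.
\end{lemma}
\begin{proof}
We have $P_{s,x}=Q_{s,x}$ almost everywhere for $m_p\wedge m_q$. Let $e_t$ be the mass of $e^{\Lambda t}(p_t-q_t)^+$. Subtracting the two instances of \eqref{eq:birth} gives
\[
e_t\le(m_p-m_q)^+([0,t]\times\cX)\le\Lambda\int_0^te_s\,ds.
\]
Hence $e_t=0$. Since $p_t$ and $q_t$ are probability measures, they coincide.
\end{proof}

The latent KFE gives $\Lambda p_t\Pi_t=\Phi_\#[(\partial_t\pi-\cW_t^*\pi+\Lambda\pi)\,dy]$ for almost every $t$. All derivatives of $\pi$ vanish almost everywhere on $\{\pi=0\}$. Thus, on $\{s>0\}$, we have $m_p\ll p_s\,ds$, and the density of $m_p$ is a fibre integral.

\subsection{The coefficients near a wall}

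From now on Assumption~\ref{ass} is in force. Since $I[\pi h]^2\le\rho\,I[\pi h^2]$, both $A$ and $B$ vanish at the zeros of $\rho$ outside $E_0$. Call a wall point with $t>0$ \emph{flat} if $A^{uu}=0$ and $\nabla_z^2A^{uu}=0$ there.

\begin{lemma}\label{lem:gain}
In a wall chart, $\partial_uA^{uz}$, $\partial_uA^{uu}$ and all their $(t,z)$-derivatives are continuous and satisfy \eqref{eq:wall}. If the origin of $(t,u,z)$ is moved to a flat point, then
\begin{equation}\label{eq:flat}
\begin{aligned}
A^{uu}&\lesssim|u|^{1+\gamma}+|z|^3+|t|^{3/2},&
|\partial_uA^{uu}|&\lesssim|u|^\gamma+|z|+|t|,\\
|\nabla_zA^{uu}|&\lesssim|u|+|z|^2+|t|,&
|\nabla_z^2A^{uu}|&\lesssim|u|+|z|+|t|.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
For a Schwartz vector field $V$ supported over the chart, integration by parts on $\cY$ gives
\[
\partial_uI[V(u\circ\Phi)]+\sum_i\partial_{z_i}I[V(z_i\circ\Phi)]=I[\dv V].
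\]
Use $V_j=\pi\alpha\nabla(z_j\circ\Phi)$ and $V_0=\pi\alpha\nabla(u\circ\Phi)$, multiplied by a cutoff on $\cX$. Locally this yields
\[
\partial_uA^{uz_j}=I[\dv V_j]-\sum_i\partial_{z_i}A^{z_iz_j},\qquad
\partial_uA^{uu}=I[\dv V_0]-\sum_i\partial_{z_i}A^{uz_i},
\]
which proves the first claim. In particular, $A^{uu}$ is $C^1$ and nonnegative, so its gradient vanishes at a flat point. Taylor expansion along the wall gives $A^{uu}(t,0,z)\lesssim t^2+|t||z|+|z|^3$, together with the other three bounds at $u=0$. Integrating in $u$ and applying Young's inequality gives \eqref{eq:flat}.
\end{proof}

\subsection{Sets that are never visited}

Let $\mathbf P=\int P_{s,x}\,m_p(ds,dx)$. Call a subset of $(0,T)\times\cX$ \emph{polar} if the graph of $\mathbf P$-almost every path avoids it. For $0\le\chi\in C_c^\infty((0,T)\times\cX)$, apply optional stopping to the paths born outside $\supp\chi$. With \eqref{eq:birth}, this gives
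\begin{equation}\label{eq:hit}
\mathbf P(\text{the graph meets }\{\chi\ge1\})
\le m_p(\supp\chi)+e^{\Lambda T}\int_0^T\langle p_t,|(\partial_t+\cL_t)\chi|\rangle\,dt.
\end{equation}
Outside $E_0$, the last integral is the Lebesgue integral of $|\rho\,\partial_t\chi+B\cdot\nabla\chi+\frac12A:\nabla^2\chi|$, and $m_p$ has a locally bounded density.

\begin{lemma}\label{lem:polar}
The following sets are polar:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(0,T)\times E_0$;
\item any submanifold of $(0,T)\times(\cX\setminus E_0)$ given locally by $v=0$ in smooth coordinates $(t,v,z')$ with $v\in\R^2$;
\item $(0,T)\times S$;
\item the zeros of $\rho$ off the wall in a wall chart;
\item the wall points with $A^{uu}=0$ that are not flat;
\item the flat points with $B^u=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Polarity is preserved by countable unions, so we work locally and on compact subintervals of $(0,T)$.

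(a) Use a bump of radius $2r$ in \eqref{eq:hit}. The paths that visit $\Ball(x,r)$ have mass $\lesssim r^{-2}\mu(\Ball(x,2r))$. Sum over a cover witnessing thinness.

(b) Let $H$ be a positive semidefinite $2\times2$ matrix and let $\varepsilon>0$. There is $0\le\psi\in C_c^\infty(\R^2)$ with $\psi(0)=1$ and $\|H:\nabla^2\psi\|_{L^1}<\varepsilon$. To see this, reduce by a linear change of variables to $H=\Id$, $\diag(1,0)$ or $0$. Take a smooth $g\ge0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The choices $\psi=g(R^{-1}\log|v|)$ in the first case and $\psi=g(v_1^2)g(R^2v_2^2)$ in the others give norm $O(1/R)$.

Since $A$ is continuous, a function $\psi$ chosen for $H=A^{vv}$ at one point also works at nearby points. Take a subordinate partition of unity $(\phi_i)$ on a compact piece of the submanifold, and put $\chi=\sum_i\phi_i(t,z')\psi_i(v/\delta)$. As $\delta\to0$, the birth term in \eqref{eq:hit} and all terms with fewer than two $v$-derivatives are $O(\delta)$. The remaining term has upper limit $O(\varepsilon)$, with a constant independent of $\varepsilon$.

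(c) By the rank theorem and the area formula, $S$ lies in the union of countably many $(d-2)$-dimensional submanifolds and an $\mathcal H^{d-2}$-null set. Outside $E_0$, part (b) handles the submanifolds. It follows from \eqref{eq:hit} that the paths visiting a ball of radius $r$ there have mass $\lesssim r^{d-2}$, which handles the null set.

(d) Let $C$ be a compact set of such zeros. Near $C$ the coefficients are smooth, with $\rho\ge0$ and $A\succeq0$. Within space-time distance $3\eta$ of $C$ we therefore have $\rho+|A|\lesssim\eta^2$ and $|B|\lesssim\eta$. Take $\chi=1$ within distance $\eta$ and $\chi=0$ beyond distance $3\eta$, with $k$th derivatives $O(\eta^{-k})$. The integrand in \eqref{eq:hit} is bounded and supported in $\{0<\operatorname{dist}(\cdot,C)\le3\eta\}$, whose volume tends to zero. Also $m_p(\supp\chi)\to m_p(C)=0$.

(e) At such a point, $\partial_{z_i}A^{uu}=0$ and $\partial_{z_i}^2A^{uu}>0$ for some $i$. Apply (b) with $v=(u,\partial_{z_i}A^{uu}(t,0,z))$.

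(f) Put $\delta=\eta^{5/2}$. Cover a compact set of these points by $O(\eta^{-d-1})$ boxes centred on it, with sides $\eta^2$, $\delta$ and $\eta$ in $t$, $u$ and $z$. Since $\gamma\le1/5$, the estimates \eqref{eq:wall} and \eqref{eq:flat} give, on each doubled box,
\[
A^{uu}\lesssim\delta^{1+\gamma},\qquad|B^u|\lesssim\delta^\gamma,\qquad\eta^{-2}\le\delta^{\gamma-1}.
\]
For a bump adapted to the box, the integrand in \eqref{eq:hit} is therefore $O(\delta^{\gamma-1})$. Here the mixed derivatives are controlled by $|A^{uz}|^2\lesssim A^{uu}$. Each box has volume $O(\delta\eta^{d+1})$, so the total bound is $O(\delta^\gamma)$.
\end{proof}

Call $(s,x)\in G$ with $s<T$ \emph{good} if, in one of the chosen wall charts, it is
\begin{enumerate}[label=(\Roman*)]
\item off the wall; or
\item on the wall, with $s>0$ and $A^{uu}>0$; or
\item flat, with $B^u\ne0$.
\end{enumerate}
For $p_0$-almost every $x$, the point $(0,x)$ is of type (I). Lemma~\ref{lem:polar} thus shows that $\mathbf P$-almost every path visits only good points before time $T$.

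\subsection{Uniqueness for a short time}

A \emph{$G$-solution} from $(s,x)$ is a law on $C([s,T];\cX)$ with $X_s=x$ under which
\[
f(t,X_t)-\int_s^t(\partial_r+\cL_r)f(r,X_r)\,dr
\]
is a martingale for every smooth $f$ with compact support in $G$. Every solution of the martingale problem for $\cL$ is a $G$-solution. We need a local form of the square-root estimate in \cite[Theorem~5.2.3]{SV}.

\begin{lemma}\label{lem:sqrt}
Let $M(h)\succeq0$ be $C^2$ on $[-\ell,\ell]$, with $|M'(0)|\le K\ell$ and $|M''|\le K$. Then the derivative at $0$ of $(M+\varepsilon\Id)^{1/2}$ has norm at most $C\sqrt K$ for every $\varepsilon>0$, where $C$ depends only on the size of $M$.
\end{lemma}
\begin{proof}
For a unit vector $e$ put $g=e^\top Me$. Taylor's formula at $h=-g'(0)/K$ gives $g'(0)^2\le2Kg(0)$. In an eigenbasis of $M(0)+\varepsilon\Id$, with eigenvalues $\lambda_i$, polarisation then gives $|M'_{ij}(0)|\le C\sqrt{K(\lambda_i+\lambda_j)}$. The derivative of the square root has entries $M'_{ij}(0)/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$.
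\end{proof}

\begin{lemma}\label{lem:germ}
For each good point $(s,x)$ there is a stopping time $\theta_{s,x}>s$ of the canonical filtration such that all $G$-solutions from $(s,x)$ give the same law to the path stopped at $\theta_{s,x}$. It can be chosen jointly Borel in the point and the path.
\end{lemma}
\begin{proof}
Until it leaves a compact neighbourhood in $G$, a $G$-solution is a weak solution of the SDE with drift $b$ and any chosen square root of $a$. We use the Yamada--Watanabe theorem \cite{YW}, that pathwise uniqueness implies uniqueness in law, for the stopped equations.

\emph{Type} (I). The coefficients are smooth nearby, and $a^{1/2}$ is Lipschitz in space by Lemma~\ref{lem:sqrt}. Take the exit time from a small box.

\emph{Type} (II). Stop on leaving a small box where $a^{uu}$ is bounded below. Put $\zeta=(t,z)$ and use the clock $dr=a^{uu}dt$. On an extension of the probability space,
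\[
du=b_1\,dr+dZ^0,\qquad d\zeta=b_2\,dr+c\,dZ^0+M^{1/2}dZ.
\]
Here $Z^0$ and $Z$ are independent Brownian motions, and $M\succeq0$ is the Schur complement of the $uu$ entry of the time-changed covariance. The functions $b_1,b_2,c,M$ and their $\zeta$-derivatives are bounded. A Girsanov transformation makes $u$ a stopped Brownian motion, and then
\[
d\zeta=(b_2-b_1c)\,dr+c\,du+M^{1/2}dZ.
\]
By Lemma~\ref{lem:sqrt}, these coefficients are Lipschitz in $\zeta$, uniformly in $u$. So the stopped law of $(u,\zeta)$ is unique. The Girsanov density and the time change are functionals of this stopped path, so the original stopped law is unique too.

\emph{Type} (III). Move the point to the origin, and rescale $u$, possibly reversing its sign, so that $b^u=1$ there.

We first show that the path leaves the wall at unit speed. Almost surely $|z_t|=o(t^{2/5})$ as $t\to0$, and $u_t=t+o(t)+M_t$ for a continuous local martingale $M$. Let $r_t=t+\sup_{s\le t}|u_s|$. By \eqref{eq:flat}, $\langle M\rangle_t=O(r_t^{2+\gamma})$. Now $M$ is a time-changed Brownian motion, and Brownian paths are H\"older of every order below $1/2$. Hence $\sup_{s\le t}|M_s|=o(r_t)$. It follows that $r_t=O(t)$, and so $u_t=t+o(t)$. For all small $t>0$ the path thus lies in
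\[
R_t=\{t/2<u<3t/2,\ |z|<t^{2/5}\}.
\]

Let $R_t'=\{t/4\le u\le2t,\ |z|\le2t^{2/5}\}$. Choose $t_*>0$ so that, for $t\le t_*$, these sets lie in the chart and in a compact part of $G$ before the horizon. Let $\theta$ be the minimum of $t_*$ and $\inf\{t>0:X_t\notin R_t\}$. On the paths where this infimum is zero, set $\theta=t_*$ instead. Those paths are null for every $G$-solution, and $\theta$ is a strictly positive stopping time.

Put $D_t=\diag(t^{-1/2},\Id)$ and $\hat A=D_tAD_t$. On $R_t'$, Lemma~\ref{lem:gain}, the bound \eqref{eq:wall} and positive semidefiniteness give
\[
|\hat A|\lesssim1,\qquad|\partial_u^j\hat A|\lesssim t^{\gamma-j}\ \ (j=1,2),\qquad
|\nabla_z\hat A|\lesssim t^{-1/2},\qquad|\nabla_z^2\hat A|\lesssim t^{-3/5}.
\]
The same bounds hold for $\hat a=\hat A/\rho$, because $\rho$ is bounded below, has bounded $z$-derivatives, and satisfies \eqref{eq:wall}. Apply Lemma~\ref{lem:sqrt} with $(\ell,K)=(t/4,Ct^{\gamma-2})$ in the $u$ direction and with $(\ell,K)=(t^{2/5},Ct^{-9/10})$ in the $z$ directions. Write $\xi=D_t(u,z)$, and let $\Delta$ denote the difference between two points of the convex set $R_t$. We obtain
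\[
|\Delta\hat a^{1/2}|^2\lesssim(t^{\gamma-1}+t^{-9/10})|\Delta\xi|^2,\qquad
|D_t\Delta b|\lesssim t^{-1/2}\bigl(t^{\gamma-1}|\Delta u|+|\Delta z|\bigr)\lesssim t^{\gamma-1}|\Delta\xi|.
\]

Use $D_t^{-1}\hat a^{1/2}$ as the square root of $a$. Then
\[
d\xi=\bigl(\dot D_tD_t^{-1}\xi+D_tb\bigr)dt+\hat a^{1/2}dZ,\qquad\dot D_tD_t^{-1}\preceq0.
\]
Take two solutions with the same $Z$, stopped at the smaller of their times $\theta$, and put $v(t)=\E|\Delta\xi_t|^2$. The definition of $R_t$ gives $v(\varepsilon)\lesssim\varepsilon^{4/5}$. It\^o's formula gives
\[
v(t)\le v(\varepsilon)+C\int_\varepsilon^t(s^{\gamma-1}+s^{-9/10})\,v(s)\,ds.
\]
The kernel is integrable at zero, so Gronwall's inequality and $\varepsilon\to0$ give $v=0$. The two solutions agree and stop together.

Finally, the charts, boxes and numbers $t_*$ can be chosen from fixed countable families. This gives the Borel dependence.
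\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}

The good points need not form an open set, so we join the short intervals by an exhaustion argument.

\begin{lemma}\label{lem:glue}
Let $P$ be a $G$-solution from $(s,x)$ that almost surely visits only good points before time $T$. Then $P$ is the only $G$-solution from $(s,x)$.
\end{lemma}
\begin{proof}
Let $Q$ be another. Let $\mathscr T$ be the set of canonical stopping times $\tau\le T$ such that $X_{\cdot\wedge\tau}$ has the same law under $P$ and $Q$. It contains $\tau_0=s$, and by continuity of paths it is closed under increasing limits. Choose $\tau_{j+1}\ge\tau_j$ in $\mathscr T$ whose $P$-expectation is within $2^{-j}$ of the supremum over such choices. The limit $\tau$ belongs to $\mathscr T$, and no $\tau'\ge\tau$ in $\mathscr T$ has a larger expectation.

Under both $P$ and $Q$, the conditional law of the future given the stopped path is almost surely a $G$-solution from $(\tau,X_\tau)$ \cite[Theorem~1.2.10]{SV}. When this point is good, let $\tau'$ be $\theta_{\tau,X_\tau}$ evaluated on the future path. Otherwise let $\tau'=\tau$. Lemma~\ref{lem:germ} gives $\tau'\in\mathscr T$. On $\{\tau<T\}$ we have $\tau'>\tau$, $P$-almost surely. Hence $\tau=T$ almost surely, and $P=Q$.
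\end{proof}

By Lemmas~\ref{lem:polar} and~\ref{lem:glue}, $P_{s,x}$ is the only $G$-solution from $m_p$-almost every $(s,x)$. Lemma~\ref{lem:gronwall} now proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:analytic}

We verify Assumption~\ref{ass} with $E_0=\emptyset$. Pushforward is continuous from $\Sch$ to $L^1(\cX)$ and, by hypothesis, takes values in $C(\cX)$. The closed graph theorem makes it continuous into $C(\cX)$. This gives part (i) of the assumption.

\subsection{Monomial fibre integrals}

Let $\kappa_1,\dots,\kappa_k$ be positive integers. Let $\psi(w;t,z)$ be smooth, with compact support in $w\in[0,\infty)^k$. We call the density $H(r;t,z)$ of the image of $\psi\,dw$ under $w\mapsto\prod_iw_i^{\kappa_i}$ a \emph{monomial integral}.

\begin{lemma}\label{lem:mellin}
Suppose that in a chart $(u,z)$ every fibre integral is continuous. Suppose also that, on each side of $\{u=0\}$, it is a finite sum of functions smooth up to $u=0$ and monomial integrals $H(|u|;t,z)$, with exponents from a fixed finite set. Then the chart is a wall chart.
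\end{lemma}
\begin{proof}
For every $m\ge1$, integration by parts gives
\[
\widehat H(s):=\int_0^\infty r^sH(r)\,dr
=\prod_{i=1}^k\prod_{j=1}^m\frac{-1}{\kappa_is+j}\int\prod_iw_i^{\kappa_is+m}\,(\partial_1\cdots\partial_k)^m\psi\,dw.
\]
Thus $\widehat H$ is meromorphic, with poles among the points $-j/\kappa_i$, and decays rapidly at infinity in vertical strips. The same is true of its $(t,z)$-derivatives. Choose $\gamma\in(0,1/5]$ smaller than every $1/\kappa_i$. Moving the line of Mellin inversion to $\operatorname{Re}s=-1-\gamma$ gives
\[
H(r;t,z)=\sum_{\lambda,e}c_{\lambda,e}(t,z)\,r^{-\lambda}(\log r)^e+R(r;t,z).
\]
The sum is finite, with $0\le\lambda<1$ and smooth coefficients. The remainder is a constant times the integral of $r^{-s-1}\widehat H(s)$ along the new line. So $\partial_r^jR$ and its $(t,z)$-derivatives are $O(r^{\gamma-j})$ for every $j\ge0$.

Add these expansions. The functions $r^{-\lambda}(\log r)^e$ have distinct orders of growth at zero. Continuity of the fibre integral therefore forces every coefficient to vanish except the constant one, which must be the same on both sides. The required estimates follow.
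\end{proof}

\subsection{Reduction to a proper analytic map}

In case (i), put $\bar\cY=\cY$ and $\bar\Phi=\Phi$. In case (ii), take the Zariski closure of the graph of $\Phi$ in $\cM\times\mathbb P^l(\R)\times\cX$, and resolve its singularities without changing the graph \cite{Hi}. This gives an analytic manifold $\bar\cY$, containing $\cY$ as a dense open set, and a proper analytic extension $\bar\Phi\colon\bar\cY\to\cX$.

By the {\L}ojasiewicz inequality, in local coordinates on $\bar\cY$ the derivatives of $y$ are bounded by powers of $1+|y|$. So is the reciprocal of the distance to $\bar\cY\setminus\cY$. Hence Schwartz densities extend by zero to smooth densities on $\bar\cY$; see also \cite{AG}. In both cases, fibre integrals are thus pushforwards of smooth densities by a proper analytic map. No open set is mapped into a null set, because these pushforwards have densities.

\subsection{Construction of the wall charts}

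Fibre integrals are smooth near regular values of $\bar\Phi$. The critical values form a closed subanalytic null set. They therefore have a locally finite stratification into analytic submanifolds of dimension at most $d-1$ \cite{BM88}. Put the strata of dimension at most $d-2$ into $S$. Cover the others by countably many relatively compact analytic charts $(u,z)$ in which the critical values are exactly $\{u=0\}$.

Fix such a chart and let $g=u\circ\bar\Phi$, which vanishes on no open set. Resolution of singularities \cite{Hi,BM97} gives a proper analytic map $\Psi$ from a manifold onto the preimage of the chart with two properties. It is a diffeomorphism over $\{g\ne0\}$, and $g\circ\Psi$ is locally a nonvanishing function times a monomial.

Stratify $\{g\circ\Psi=0\}$ by the number of its local branches through a point. On each stratum, the critical values of the analytic map $z\circ\bar\Phi\circ\Psi$ form a countable union of subanalytic null sets, by Sard's theorem. They thus lie in countably many submanifolds of the wall of dimension at most $d-2$. Add these to $S$.

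Let $(0,z_0)\notin S$. At any point above it, the equations $w_1,\dots,w_k$ of the branches and the functions $z$ have independent differentials. After absorbing the nonvanishing factor into $w_1$, we obtain a coordinate box $(w,z,w')$ in which $\bar\Phi\circ\Psi$ is
\[
(w,z,w')\longmapsto\Bigl(\pm\prod_iw_i^{\kappa_i},\,z\Bigr).
\]
The Jacobian of $\Psi$ has constant sign on each open orthant in $w$. So smooth densities pull back to densities that are smooth on each closed orthant. By properness, finitely many boxes cover the preimage of a neighbourhood of $(0,z_0)$. Take a partition of unity, split into orthants and integrate out $w'$. This writes every fibre integral in the form required by Lemma~\ref{lem:mellin}, so $(0,z_0)$ lies in a wall chart. Proposition~\ref{prop:unique} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use jet and multijet transversality \cite[Chapter~II, \S4]{GG}: the maps transverse to countably many given submanifolds of the jet or multijet bundles form a residual set. We need only $3$-jets at one point and $1$-jets at two points. Cubic polynomials realise all such jets, so by Sard's theorem the same transversality holds for almost every cubic perturbation. ``Generic'' below may be read in either sense. A set of negative dimension is empty.

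\subsection{The case \texorpdfstring{$n\ge d+2$}{n >= d+2}}

Put $k=n-d+1\ge3$, and call $d-\operatorname{rank}D\Phi$ the corank. Near a point of corank one, write $\Phi(w,z)=(g(w,z),z)$ with $w\in\R^k$, so that $\nabla_wg=0$ at the point. Let $j$ be the nullity of $\nabla_w^2g$ there. The point is a \emph{fold} if $j=0$. It is a \emph{cusp} if $j=1$ and the third derivative along the kernel is nonzero.

In jet space, corank $c$ has codimension $c(n-d+c)$. Within corank one, nullity $j$ adds $j(j+1)/2$ to the codimension, and a vanishing third derivative adds one more. For generic $\Phi$, the following sets are therefore countable unions of manifolds:
\begin{center}
\begin{tabular}{ll}
set & dimension at most\\\hline
points of corank $c\ge2$ & $n-c(n-d+c)\le d-c-4$\\
points of corank one with $j\ge2$ & $d-4$\\
points with $j=1$ that are not cusps & $d-3$\\
cusps & $d-2$\\
pairs of distinct corank-one points with equal values & $2n-2k-d=d-2$
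\end{tabular}
\end{center}
Let $E_0$ be the image of the first three sets, and let $S$ be the image of the last two.

\paragraph{The set $E_0$ is thin.}
A set of Hausdorff dimension less than $s-2$ is thin if $\mu(\Ball(\cdot,r))\lesssim r^s$ near each of its points. At values whose fibre has maximal corank $c\ge2$, this bound holds with $s=d-c$. At the other values with a preimage having $j\ge2$, it holds with $s=d-1$. At the remaining values in $E_0$, every critical preimage has a nonzero second derivative of $g$ in some $w$ direction. Along that direction, the preimage of an interval of length $r$ has length $O(r^{1/2})$, so we may take $s=d-1/2$. In each case the table gives dimension less than $s-2$.

\paragraph{Continuity outside $E_0$.}
Near a fold or a cusp, the Morse lemma with parameters gives
\[
g=\sum_{i<k}\pm w_i^2+h(w_k,z),\qquad\partial_{w_k}^2h\ne0\quad\text{or}\quad\partial_{w_k}^3h\ne0.
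\]
Nearby critical points are again folds or cusps. Since $\cY$ is compact, $E_0$ is closed. Apply Fresnel's formula in $w_1,\dots,w_{k-1}$. In $w_k$ apply van der Corput's lemma \cite[Chapter~VIII]{St}, by which a nonvanishing $m$th derivative of the phase, $m\ge2$, gives decay $|\lambda|^{-1/m}$. For amplitudes supported near the point, we obtain
\[
\Bigl|\int e^{i\lambda g(w,z)}\varphi_t(w,z)\,dw\Bigr|\lesssim(1+|\lambda|)^{-(k-1)/2-1/3}.
\]
The bound is integrable because $k\ge3$. Fourier inversion and dominated convergence give Assumption~\ref{ass}(i).

\paragraph{Wall charts.}
A critical value outside $E_0\cup S$ has exactly one critical preimage, which is a fold. In suitable coordinates, $\Phi(w,z)=(Q(w),z)$ near that point, for a nondegenerate quadratic form $Q$. The rest of the fibre contributes a smooth function to each fibre integral. In polar coordinates $Q=r^2Q(\omega)$, and $0$ is a regular value of $Q$ on the sphere. So $Q$ is locally a monomial, and Lemma~\ref{lem:mellin} applies. By Proposition~\ref{prop:unique}, $\Phi$ is faithful.

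\subsection{The case \texorpdfstring{$d\ge n+2$}{d >= n+2}}

Let $\Sigma\subset\cY$ consist of the points where $\Phi$ is not an immersion and the points that share their value with another point. This set is closed. Generically, the first kind of point forms a set of dimension at most $2n-d-1$, and the pairs with equal values form a manifold of dimension $2n-d\le n-2$. The identity map of $\cY$ thus satisfies Assumption~\ref{ass} with $S=\Sigma$. By Lemma~\ref{lem:polar}, the diffusion generated by $\cW$ avoids $\Sigma$ before time $T$ from almost every latent birth point $(s,y)$.

Choose the version with $L_tf(\Phi(y))=W_t(f\circ\Phi)(y)$ for $y\notin\Sigma$, and $L_t=0$ elsewhere. A solution of the martingale problem for $\cL$ from $(s,\Phi(y))$ is locally constant outside the closed set $\Phi(\cY)$, so it never leaves that set. The map $\Phi$ embeds $\cY\setminus\Sigma$ onto $\Phi(\cY)\setminus\Phi(\Sigma)$, and every function in $C_c^\infty(\cY\setminus\Sigma)$ has the form $f\circ\Phi$. Until the solution reaches $\Phi(\Sigma)$, it therefore lifts to a solution for $\cW$. The latter is unique because $\cW$ has smooth coefficients, and so it does not reach $\Sigma$. Since $m_p$ is the image of the latent birth measure, Lemma~\ref{lem:gronwall} shows that $\Phi$ is faithful.

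\subsection{Failure when \texorpdfstring{$d=n+1$}{d = n+1}}

Suppose that two immersed sheets of $\Phi$ cross transversally. In suitable charts they are
\[
(w,z)\mapsto(w,0,z),\qquad(w,z)\mapsto(0,w,z),\qquad w\in\R,\ z\in\R^{n-1}.
\]
Such maps exist: send $\cY$ into one chart of $\cX$ and prescribe the map on two disjoint balls. By the implicit function theorem they form an open set. After rescaling, both charts contain $|w|\le4$.

Keep $z$ fixed, with the same smooth compactly supported density on both sheets. Start $w$ from a smooth density supported in $(-2,-1)$, and let $\dot w=3$, cutting off the vector field away from the moving support. Give the two sheets masses $1-\varepsilon$ and $\varepsilon$. This is a smooth latent model.

Now let each particle change sheets when it reaches $w=0$. Its path follows the same pushforward velocity at all other times. So the resulting marginals $q_t$ solve the same KFE, and $q_t\ll p_t$. At time $1$ the two masses have been exchanged, and $d_{\mathrm{TV}}(q_1,p_1)=1-2\varepsilon$ for $\varepsilon<1/2$.

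\subsection{Failure when \texorpdfstring{$n=d$ or $n=d+1$}{n = d or n = d+1}}\label{app:foldfail}

Let $k=n-d+1\in\{1,2\}$. Suppose that a fold with definite Hessian has the same value as a regular point. Near these two points, in suitable charts, $\Phi$ is
\[
(w,z)\mapsto(|w|^2,z),\quad w\in\R^k,\qquad\text{and}\qquad(u,v,z)\mapsto(u,z),\quad v\in\R^{k-1}.
\]
Such maps exist as before. They form an open set, because definite folds persist under perturbation and a regular point covers a neighbourhood of its value. Rescale so that the charts extend to $|u|\le4$. We keep $z$ and $v$ fixed, with smooth compactly supported densities, and use the same density for $z$ in both charts. The problem is then one-dimensional.

In the fold chart, take a smooth radial density of mass $\varepsilon$, supported in $\{|w|^2<2\}$ and equal to a positive constant on $\{|w|\le1\}$. It is stationary for the generator $\dv(\kappa(|w|^2)\nabla_w)$, where $\kappa$ is smooth, positive on $[0,1)$ and zero on $[1,\infty)$. In the regular chart, take a smooth density $h$ of mass $1-\varepsilon$ supported in $(0,1)$, and let $\dot u=-2$. After cutting off the coefficients away from the supports, this is a smooth latent model. It has $p_1(u<0)=1-\varepsilon$.

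On $0<u\le1$ the fold contributes the density $\rho^0=cu^{k/2-1}$. Writing $h_t=h(u+2t)$, the pushforward coefficients are
\[
a=\frac{8u\kappa\rho^0}{\rho^0+h_t},\qquad
b=\frac{(2k\kappa+4u\kappa')\rho^0-2h_t}{\rho^0+h_t}.
\]
They vanish for $u\ge1$ and extend continuously to $u=0$, with $a\lesssim u$. Take $\kappa(0)$ so large that $b_t(0+)>0$ for all $t$.

Extend these coefficients to $u<0$ by $a=0$ and $b=b_t(0+)$. They are then bounded and continuous, so the SDE has a weak solution $U$ with the given initial law. We record three properties.
\begin{itemize}
\item $U\ge0$, because $U$ is increasing whenever it is negative.
\item $U$ spends no time at zero. Indeed, its local times $\ell^r$ at time $1$ satisfy $\int_0^1\ell^r\,dr/r<\infty$, by the occupation formula and $a\lesssim u$. Right continuity gives $\ell^0=0$. Tanaka's formula for $U=U^+$ then gives $\int_0^1\mathbf 1_{\{U_t=0\}}b_t(0+)\,dt=0$.
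\item $U$ does not reach $1$ from below, because $a^{1/2}$ and $b$ are Lipschitz near $1$ and vanish there. Mass that starts in $[1,\infty)$ does not move.
\end{itemize}
On $0<u<1$ the equation is smooth and non-degenerate, so $q_t\,dt$ has a density there, where $q_t$ is the law of $U_t$. Hence $q_t\,dt\ll p_t\,dt$. Since $q_t\,dt$ is carried by $\{u>0\}$, the path $q$ solves the original KFE. But $q_1(u<0)=0$, so $d_{\mathrm{TV}}(q_1,p_1)\ge1-\varepsilon$. This completes the proof of Theorem~\ref{thm:dim}.\qed

\section{Proof of Proposition~\ref{prop:learn}}\label{app:learn}

(i) If $f$ is smooth with compact support in $G$, then $(\partial_t+\cL_t)f$ is bounded and continuous. The assumed convergence thus lets the martingale identities for $f$ pass to any subsequential limit. Conditioned on $X_0=x$, that limit is a $G$-solution for $p_0$-almost every $x$. By Lemma~\ref{lem:glue} it equals $P_{0,x}$. The same argument applies to the superposition of $p$ itself, which exists because there are no jumps. So every limit has marginals $p$.

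(ii) Take the second solution $q$ from Appendix~\ref{app:dim}, and let $r=(1-\eta)q+\eta p$. This is a solution with $p\le r/\eta$. For a suitable latent model and small $\eta>0$, we have $d_{\mathrm{TV}}(r_1,p_1)\ge1-\varepsilon$. With $g_\delta$ the density of $\mathcal N(0,\delta^2\Id)$, define
\[
a_t^\delta=\frac{(a_tr_t)*g_\delta}{r_t*g_\delta},\qquad
b_t^\delta=\frac{(b_tr_t)*g_\delta}{r_t*g_\delta}.
\]
These are uniformly bounded. For fixed $\delta$ their spatial derivatives are bounded, because all $r_t$ are supported in one compact set. Their SDE is therefore well-posed. The path $r_t*g_\delta$ solves its KFE, so by superposition it is the path of marginals. In particular, the terminal law converges weakly to $r_1$.

It remains to show that the coefficients converge. The kernel $g_\delta$ is a mixture of indicators of centred balls. For $r_t$-almost every $x$ we have $r_t(\Ball(x,\delta))\ge c_{t,x}\delta^d$ for small $\delta$, with $c_{t,x}>0$. So balls of radius bounded away from zero make a vanishing contribution to the two ratios. The Lebesgue--Besicovitch differentiation theorem gives $(a^\delta,b^\delta)\to(a,b)$ almost everywhere for $r_t\,dt$. Bounded convergence and $p\le r/\eta$ then give convergence in $L^2(p_t\,dt)$.\qed

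\end{document}
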